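# OFF-TRAINING-SET ERROR UNDER EVERY MONOTONE NOTION OF NOVELTY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Off-training-set (OTS) error is error on new cases. "New" may mean absent from the training set, dissimilar to all its members, outside its convex hull, or not deducible from it. This paper treats every such notion for which more data can only make fewer cases new. The cases are either iid or an arbitrary list presented in random order. Nothing else is assumed about the target or the inputs.

Call a training example *isolated* if it is new relative to the other examples. I show that error on the isolated examples tracks OTS error. For bounded losses and a finite hypothesis set $H$ fixed in advance, take the squared discrepancy, maximize it over $H$, and sum it over all the new cases among the first $n$. With probability $1-\delta$ the total is $O(\log(2|H|)\log(2n/\delta))$, however rare new cases become. For large $n$ the order of the expected total is optimal, since ordinary iid error already requires it. For zero-one loss and VC dimension $v$ the bound is $O(v\log^2(2n/\delta))$.

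The guarantee has to be cumulative, because at a prescribed sample size there are notions for which every estimator fails. For iid cases and zero-one loss, I give an interval that is valid at every sample size if the probability of a new case is known. For convex hulls and near-duplicates that probability is not needed.

*"... that instances, of which we have had no experience, must resemble those, of which we have had experience ..."* - David Hume, A Treatise of Human Nature, Book I, part 3, Section 6.

## INTRODUCTION

What can a training set tell us about the cases it does not cover? [Wolpert 1995] made this question precise through off-training-set error. The no-free-lunch (nfl) theorems of that paper show that, for zero-one loss, no learning algorithm has better OTS error than another when one averages uniformly over targets. The same paper observes that computational learning theory had not addressed OTS error, and suggests that confidence statements of the VC type might nonetheless extend to it.

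There are two obstacles to such an extension. First, the region where we want to know the error is chosen by the training set. It may be arbitrarily complicated, it may have tiny probability, and it usually contains no training example. Second, there is no single right definition of that region. Excluding exact repeats is only the mildest option, and with continuous inputs it excludes nothing.

This paper shows that one estimator works for all monotone definitions. Remove each training example in turn and ask whether it would then count as new. Measure error on the examples for which the answer is yes. Summed over the new cases one actually meets, the squared error of this estimator obeys the same bound as that of ordinary empirical error in the ordinary iid problem.

Section 1 describes the notions of novelty covered, and section 2 sets out the formalism. Section 3 proves the main theorem and draws consequences for learning, punting and validation. Section 4 gives lower bounds. Section 5 treats a prescribed sample size. Section 6 relates the results to the nfl theorems and to earlier work, and section 7 lists open issues.

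The results do assume random sampling, or at least random order. They do not say that OTS error will be small, only that it can be known.

## 1. NOTIONS OF NOVELTY

Given a training set $d$, one might call a test case with input $x$ novel in any of the following senses.

i) The input $x$ does not occur in $d$. This is the definition in [Wolpert 1995].

ii) No input in $d$ is similar to $x$, for some symmetric relation of similarity. The relation need not be transitive. Protein homology and near-duplicate documents are examples.

iii) The input $x$ lies outside the convex hull of the inputs in $d$, or outside their linear span. OTS error is then extrapolation error.

iv) Fewer than a given fraction of the fragments of $x$ occur anywhere in $d$. Different fragments may be supplied by different examples, so this is not a pairwise relation.

v) The input $x$ contains a combination of features never seen together in $d$.

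vi) The label of $x$ does not follow from $d$ and a background theory. That is, two models of the theory agree with $d$ and disagree at $x$.

In each sense, a case that has ceased to be novel stays that way when more data arrive. The main theorem uses no other property.

Ordinary empirical error can be useless even in sense (i). Let one input have probability 0.9 and label 0, and spread the remaining probability over infinitely many inputs with label 1. The constant hypothesis 0 has empirical error near 0.1 and OTS error 1. The constant hypothesis 1 has empirical error near 0.9 and OTS error 0.

## 2. THE FORMALISM

1) A *case* is a pair $z=(x,y)$. The hypothesis set $H$ is fixed in advance, and $h\in H$ has loss $\ell_h(z)\in[0,1]$. To say that $H$ has VC dimension $v$ means that the losses are zero-one and the sets $\{z:\ell_h(z)=1\}$ have VC dimension $v\ge1$. All sets and suprema below are assumed measurable.

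2) A *notion of novelty* assigns a set $U(d)$ of cases to each finite multiset $d$ of cases, in such a way that
$$d\subseteq d' \implies U(d')\subseteq U(d). \tag{2.1}$$
It may depend on labels as well as inputs. It does not depend on the order of $d$.

3) Cases $z_1,\dots,z_n$ arrive in one of two ways. In the *iid model* they are independent draws from an arbitrary distribution $P$, which combines a sampling distribution $\pi$ and a possibly noisy target. In the *random order model* they are a uniformly random permutation of an arbitrary list. Write $d_m$ for the multiset of the first $m$ cases.

4) In the iid model, put $a_m=P(U(d_m))$. The *OTS error* $C_m(h)$ is the mean of $\ell_h$ under $P$ conditioned on $U(d_m)$. In the random order model, $na_m$ is the number of cases yet to arrive that lie in $U(d_m)$, and $C_m(h)$ is the average of $\ell_h$ over them. In both models $a_m$ is nonincreasing.

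5) Example $i\le m$ is *isolated* in $d_m$ if $z_i\in U(d_m-z_i)$. Let $I_m$ be the set of such $i$, and let $N_m=|I_m|$. The *isolated error* $s_m(h)$ is the average of $\ell_h(z_i)$ over $i\in I_m$. In sense (i) the isolated examples are those whose input occurs once. For the convex hull of distinct points they are the vertices.

6) Set $C_m=0$ if $a_m=0$, and $s_m=0$ if $N_m=0$.

7) Let $\nu_m=1$ if $z_m\in U(d_{m-1})$, and $\nu_m=0$ otherwise. If $\nu_m=1$, then $z_m$ is a *novel arrival*. The quantities of interest are
$$\varepsilon_m=\sup_{h\in H}|C_m(h)-s_m(h)|,\qquad T_n=\sum_{m=1}^n\nu_m\,\varepsilon_{m-1}^2 .$$
So each novel arrival is charged the squared error of the estimates in force when it arrives. The supremum is inside the sum. A bound on $T_n$ therefore covers every learning algorithm that picks its hypotheses from $H$, even one that picks afresh at each step.

## 3. THE TOTAL ERROR THEOREMS

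Write $\ell(z)$, $C_m$ and $s_m$ for the vectors indexed by $H$. The proof rests on two facts. The vectors $C$ and $s$ predict the loss of a novel arrival from opposite directions in time, and neither of them can move far in total.

### i) Two predictions of the same loss

Let $\mathcal F_m$ be generated by $z_1,\dots,z_m$. Let $\mathcal G_m$ be generated by the multiset $d_m$ together with $z_{m+1},\dots,z_n$. The $\mathcal F_m$ increase with $m$ and the $\mathcal G_m$ decrease. Since $C_m$, $s_m$ and $N_m$ are functions of $d_m$, they are measurable with respect to both $\mathcal F_m$ and $\mathcal G_m$.

**Lemma 1** Given $\mathcal F_{m-1}$ and $\nu_m=1$, the mean of $\ell(z_m)$ is $C_{m-1}$. Given $\mathcal G_m$ and $\nu_m=1$, its mean is $s_m$. Moreover $E(\nu_m\mid\mathcal G_m)=N_m/m$.

Proof. The first claim follows from the definition of $C_{m-1}$. By exchangeability, given $\mathcal G_m$ the case $z_m$ is a uniformly chosen member of $d_m$. It is a novel arrival exactly when that member is isolated. QED.

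### ii) Both predictions move slowly

Put
$$\tau_m=\|C_m-C_{m-1}\|_\infty+\|s_m-s_{m-1}\|_\infty,\qquad V=\sum_{m=1}^n\nu_m\tau_m .$$

**Lemma 2** $E(V)\le5\ln(en)$. For $0<\beta<1$, with probability at least $1-2\beta$ we have $V\le7\ln(en/\beta)$.

Proof. Start with $C$. Let $m^*$ be the time of the last novel arrival, and put $a^*=a_{m^*-1}$. (If there is no novel arrival, put $a^*=1$.)

By (2.1), $C_{m-1}$ is a mixture of $C_m$, with weight $a_m/a_{m-1}$, and a vector in $[0,1]^H$. So
$$\|C_m-C_{m-1}\|_\infty\le 1-a_m/a_{m-1}.$$
Bound this by $\ln(a_{m-1}/a_m)$ for $m<m^*$, and by 1 for $m=m^*$. The contribution of $C$ to $V$ is then at most $1+\ln(1/a^*)$.

For $0<u\le1$,
$$\Pr(a^*<u/n)\le u. \tag{3.1}$$
In the iid model this holds because $\Pr(\nu_m=1,\ a_{m-1}<u/n)\le u/n$ for each $m$. In the random order model it holds because $a^*\ge1/n$. Integrating (3.1) gives $E\ln(1/a^*)\le\ln(en)$.

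Now turn to $s$. By (2.1), $I_m\setminus\{m\}\subseteq I_{m-1}$. Also $m\in I_m$ exactly when $\nu_m=1$. Averages of a $[0,1]$-valued function over nonempty sets $A$ and $B$ differ by at most $1-|A\cap B|/\max(|A|,|B|)$. Hence, when $\nu_m=1$,
$$\|s_m-s_{m-1}\|_\infty\le 1-\frac{N_m-1}{\max(N_m,N_{m-1})}\le\frac1{N_m}+\ln^+\frac{N_{m-1}}{N_m}.$$
This also holds if $N_{m-1}=0$, since then $N_m=1$.

The sequence $\ln\max(N_m,1)$ starts at 0 and stays nonnegative, so its total decrease is at most its total increase. It increases only when $\nu_m=1$ and $N_m=N_{m-1}+1\ge2$, and then by at most $2/N_m$. The contribution of $s$ to $V$ is therefore at most $3R$, where $R=\sum_m\nu_m/N_m$ and $0/0=0$.

By lemma (1), $E(\nu_m/N_m\mid\mathcal G_m)\le1/m$. So $E(R)\le\ln(en)$. Since $\nu_m/N_m\in[0,1]$, we also have
$$E(e^{\nu_m/N_m}\mid\mathcal G_m)\le1+(e-1)/m.$$
The terms of $R$ with index above $m$ are $\mathcal G_m$-measurable. Conditioning on $\mathcal G_1,\mathcal G_2,\dots$ in turn thus gives $E(e^R)\le(en)^{e-1}$. So $R\le2\ln(en/\beta)$ with probability at least $1-\beta$.

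Both claims now follow from $V\le1+\ln(1/a^*)+3R$, using (3.1) with $u=\beta$ for the second. QED.

### iii) The theorems

**Theorem 1** Let $H$ be finite and put $q=\max(2,\log_2|H|)$. In either sampling model, and for every notion of novelty,
$$E(T_n)\le20\,q\ln(en).$$
For $0<\delta<1$, with probability at least $1-\delta$,
$$T_n\le75\,q\ln(11n/\delta).$$

Proof. Let $\|\cdot\|$ be the $\ell_q$ norm on $\mathbb R^H$, and let $\|\cdot\|_*$ be its dual. By the choice of $q$,
$$\|w\|_\infty\le\|w\|\le2\|w\|_\infty.$$
Let $J(w)$ be the gradient of $\|w\|^2/2$. I use the standard facts that for $q\ge2$,
$$\langle J(w),w\rangle=\|w\|^2,\qquad\|J(w)\|_*=\|w\|,\qquad\|J(w)-J(w')\|_*\le(q-1)\|w-w'\|. \tag{3.2}$$
(See for example [Kakade et al. 2012].)

Put $\Delta_m=C_m-s_m$ and $J_m=J(\Delta_m)$. Then $\|J_m\|_*=\|\Delta_m\|\le2$. Expanding $\langle J_{m-1},\Delta_{m-1}\rangle$ gives
$$\begin{aligned}\|\Delta_{m-1}\|^2={}&\langle J_{m-1},\,C_{m-1}-\ell(z_m)\rangle+\langle J_m,\,\ell(z_m)-s_m\rangle\\&+\langle J_{m-1}-J_m,\,\ell(z_m)-s_m\rangle+\langle J_{m-1},\,s_m-s_{m-1}\rangle .\end{aligned}$$
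By (3.2), the third term is at most $4(q-1)\tau_m$ and the fourth is at most $4\tau_m$. Multiply the first two terms by $\nu_m$, and call the results $X_m$ and $Y_m$. With $Q=\sum_m\nu_m\|\Delta_{m-1}\|^2$, we get
$$T_n\le Q\le\sum_mX_m+\sum_mY_m+4qV. \tag{3.3}$$

By lemma (1), $E(X_m\mid\mathcal F_{m-1})=0$ and $E(Y_m\mid\mathcal G_m)=0$. Lemma (2) now gives the bound on $E(T_n)$.

For the tail bound, condition on $\mathcal F_{m-1}$ and $\nu_m=1$. Then $X_m$ has mean zero and lies in an interval of length at most $2\|\Delta_{m-1}\|$. By Hoeffding's lemma,
$$E\big(\exp(X_m/2-\nu_m\|\Delta_{m-1}\|^2/8)\mid\mathcal F_{m-1}\big)\le1 .$$
In the same way,
$$E\big(\exp(Y_m/2-\nu_m\|\Delta_m\|^2/8)\mid\mathcal G_m\big)\le1 .$$
The first exponential is $\mathcal F_m$-measurable, and the second is $\mathcal G_{m-1}$-measurable. So the product over $m$ of either one has mean at most 1.

Note that $\|\Delta_m\|^2\le\|\Delta_{m-1}\|^2+8\tau_m$. By Markov's inequality, with probability at least $1-2\beta$,
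$$\sum_mX_m\le Q/4+2\ln(1/\beta),\qquad\sum_mY_m\le Q/4+2V+2\ln(1/\beta).$$
Substituting in (3.3) gives $Q\le(8q+4)V+8\ln(1/\beta)$. Take $\beta=\delta/4$ and apply lemma (2). With probability at least $1-\delta$,
$$Q\le(56q+36)\ln(4en/\delta)\le75\,q\ln(11n/\delta).$$
QED.

The extension to infinite $H$ is proven in appendix A.

**Theorem 2** There is a universal constant $c$ such that the following holds. If $H$ has VC dimension $v$, then in either sampling model, and for every notion of novelty, with probability at least $1-\delta$,
$$T_n\le c\,v\ln^2(2n/\delta).$$

Neither bound involves the probability of novelty, the dimension of the inputs, or the complexity of the regions $U(d)$.

### iv) Implications

For any $\epsilon>0$, at most $T_n/\epsilon^2$ novel arrivals find some hypothesis misjudged by more than $\epsilon$. For fixed $H$ and $\epsilon$ this number is polylogarithmic in $n$, while the number of novel arrivals may be as large as $n$.

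Theorem (1) can also be put in the usual form of a bound at sample size $m$.

**Corollary 1** For finite $H$ in the iid model,
$$\sum_{m=1}^n\frac{E(N_m\varepsilon_m^2)}m\le25\,q\ln(en).$$
Hence for every $\gamma>0$, the inequality $E(N_m\varepsilon_m^2)\le25q/\gamma$ holds for all $m$ outside a set of upper logarithmic density at most $\gamma$.

Proof. By lemma (1), the left side equals $E(\sum_m\nu_m\varepsilon_m^2)$. Since $\varepsilon_m^2\le\varepsilon_{m-1}^2+2\tau_m$, this is at most $E(T_n)+2E(V)$. The sum of $1/m$ over the exceptional $m\le n$ is then at most $\gamma\ln(en)$. QED.

So at most sample sizes, the classical rate $\sqrt{\log|H|/m}$ holds off the training set once $m$ is replaced by the number of isolated examples.

**Corollary 2** Let $\hat h_m$ minimize $s_m$ over $H$, and put $r_m=C_m(\hat h_m)-\inf_hC_m(h)$. Then $\sum_m\nu_mr_{m-1}^2\le4T_n$. If there are $k\ge1$ novel arrivals, the average of $r_{m-1}$ over them is at most $2\sqrt{T_n/k}$.

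Proof. We have $r_m\le2\varepsilon_m$. The second claim follows by Cauchy-Schwarz. QED.

The competitor here is the best hypothesis for the region that is novel *at that moment*. It may change at every step.

Example 1) [Wolpert 1995, section 4] suggests that choosing between two hypotheses by their agreement with $d$ is unlikely to go badly wrong in OTS error. For non-uniform $\pi$, the example in section 1 shows that it can. Corollary (2) gives a cumulative guarantee of the suggested kind for every $\pi$, provided that only the isolated examples vote.

Example 2) Let an algorithm pick any $h\in H$, and punt (decline to guess) unless $s_m(h)\le\alpha$. There are at most $T_n/\epsilon^2$ novel arrivals on which it guesses while its OTS error exceeds $\alpha+\epsilon$.

Example 3) Let an arbitrary algorithm produce $h$ from an independent data set $d^\circ$, and let $d_m$ be a validation set. Given $d^\circ$, the map $d\mapsto U(d^\circ+d)$ is a notion of novelty. So theorem (1) applies with $|H|=1$. It controls the error on cases that are novel relative to the training and validation sets together, whatever the capacity of the algorithm.

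## 4. LOWER BOUNDS

In this section an *estimator* is any rule, possibly randomized, that maps the cases seen so far to estimates of the OTS errors. It knows $H$ and the notion of novelty, but not $P$. Both theorems concern the iid model and are proven in appendix B.

### i) The order of the total error

**Theorem 3** Let every case count as novel. For each $v\ge1$ there is a set $H$ of $2^v$ hypotheses, of VC dimension $v$, with the following property. For every estimator and every $n$, there is a $P$ for which the expected total squared error, defined as $T_n$ is, is at least
$$\frac v{3000}\ln\Big(1+\frac n{2v}\Big).$$

For $n\ge v^2$ this matches theorem (1) up to a constant factor. When every case is novel, OTS error is ordinary iid error. Thus, in the worst case over hypothesis sets of a given size, no notion of novelty costs more than a constant times what the ordinary problem costs. For fixed $\delta$, the bound in theorem (2) is one logarithm larger than this lower bound.

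### ii) Exceptional sample sizes

**Theorem 4** For each $m\ge1$ there are a finite input space, a notion of novelty, a noise-free target and a hypothesis $h$ with the following property. For every estimator there is a $\pi$ such that, with probability at least 0.49, all $m$ examples are isolated, $a_m\ge0.49$, and the estimate of $C_m(h)$ is wrong by at least 1/2.

So one cannot replace "most $m$" by "every $m$" in corollary (1), even by changing the estimator.

Nor can (2.1) be dropped from theorem (1). Let $x$ be a fair bit, let $y=x$, and let $h$ be constant. Call $x$ novel when it has the parity of the size of $d$. Then $|C_m(h)-s_m(h)|=1$ whenever $N_m>0$, and $T_n$ grows linearly.

## 5. GUARANTEES AT A PRESCRIBED SAMPLE SIZE

In this section the cases are iid, the losses are zero-one, and $m\ge2$ is fixed. Write $N=N_m$. Let $\Pi$ be the largest number of loss patterns that $H$ produces on $2m$ cases, and put
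$$L=\ln(7m^{3/2}\,\Pi/\delta).$$
If $H$ has VC dimension $v$, then $L=O(v\ln m+\ln(1/\delta))$.

Two more definitions are needed. First, delete example $i$, and delete each other example independently with probability $\theta$. Let $u_i(\theta)$ be the probability that $z_i$ is novel relative to what remains, and put $N(\theta)=\sum_iu_i(\theta)$. Thus $N(0)=N$.

Second, call a nonempty set $W$ of examples in $d$ *detached* if each of its members lies in $U(d-W)$. An *island* is a minimal detached set. Let $K_j$ be the number of islands of size $j$ in $d_m$, so that $K_1=N$. The following is proven in appendix C.

**Theorem 5** With probability at least $1-\delta$, the following hold for all $\theta\in\{1/2,1/3,\dots,1/m\}$.

a) For every notion of novelty,
$$N\varepsilon_m\le(N-ma_m)^++(1+\theta)N(\theta)-N+L/\theta .$$

b) If the notion is such that the islands of every finite multiset are pairwise disjoint, then
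$$N\varepsilon_m\le2\Big(\theta N+2\sum_{j\ge2}K_j\theta^{j-1}+L/\theta\Big).$$

If novelty depends only on inputs, the right side of (a) involves no labels. Its one ingredient not determined by the sample is $a_m$, which is available when $\pi$ is known. In that setting a failure like the one in theorem (4) shows up as a wide interval. The right side of (b) is determined by the sample alone.

For near-duplicates, the detached sets are the unions of connected components of the similarity graph on the sample. The islands are the components.

For convex hulls, the set of all copies of a vertex is detached. Every detached set contains such a set, since otherwise removing it would leave the hull unchanged. So these sets are the islands. Part (b) therefore applies to both notions.

**Corollary 3** Under the condition of theorem (5b), let $K$ be the number of islands. With probability at least $1-\delta$, if $N>0$ then
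$$\varepsilon_m\le5\sqrt{(2K-N)L}\,/N .$$
In particular, suppose $\pi$ has no atoms, in any dimension. Then with that probability, for every $h\in H$, the error outside the convex hull of the training inputs is within $5\sqrt{L/N}$ of the error on the hull's $N$ vertices.

Proof. Put $D=2K-N$, so that $N\le D\le m$. The bracket in (b) is at most $\theta D+L/\theta$. If $D<4L$, the claimed bound exceeds 1. Otherwise take $\theta=1/\lceil\sqrt{D/L}\rceil$, which makes the bracket at most $2.5\sqrt{DL}$. QED.

## 6. RELATION TO THE NFL THEOREMS AND TO EARLIER WORK

### i) The nfl theorems

The results above hold for each target, with high probability over the data. They are not conditioned on the data. Given a prior and an event $A$ concerning the data, they imply that a bound fails with conditional probability at most $\delta/\Pr(A)$.

Under the uniform prior, it is exponentially unlikely that a small $H$ achieves low error on many isolated examples with distinct inputs. So nothing here conflicts with the independence of empirical and OTS error proven for that prior in [Wolpert 1995]. Nor does the algorithm of corollary (2) beat any other algorithm on average. What holds for every target is that the estimates are seldom far wrong, whether they report success or failure.

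### ii) Differences from earlier results

1) [Roos et al. 2005] bound the difference between OTS error, in sense (i), and iid error. Such a bound is informative when the training set covers little of the probability. Theorems (1) and (2) also apply when it covers nearly all of it, in which case the two errors can be unrelated.

2) Using examples seen once to estimate the probability of the unseen goes back to [Good 1953], and its analogue for convex hulls to [Efron 1965]. [Baayen and Sproat 1996] used words seen once to estimate the properties of unseen words. The estimator $s_m$ is the general form of their proposal. Concentration for exact repeats is treated in [Ben-Hamou et al. 2017], and missing mass under similarity in [Maurer 2022] and [Yi 2026].

3) The closest work I know of is [Chatterjee et al. 2025], which continues the line of [Devroye and Wagner 1979]. (See also the framework for data-dependent events in [Feldman et al. 2026].) It bounds the mean squared error of the leave-one-out estimate of the probability of one data-dependent set, in terms of that set's stability. Under (2.1) the stability terms telescope, and one obtains
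$$\sum_{m\le n}E\big(a_mC_m(h)-N_ms_m(h)/m\big)^2=O(\log n)$$
for a single $h$ with zero-one loss. Passing from there to $T_n$ directly costs a factor $1/a_m$ for the conditioning and a factor $|H|$ for the supremum. Theorem (1) removes the first factor, replaces the second by $\log|H|$, and has an exponential tail.

4) One could regard the novel arrivals as a stream with a drifting distribution. But if all one knows is a bound on the total drift, the minimax total squared error over $k$ noisy observations grows like $k^{1/3}$ [Baby and Wang 2019]. The logarithmic bound here comes from the backward half of lemma (1).

5) Pairing a forward with a backward martingale is a device of [Lyons and Zheng 1988]. It was combined with smooth norms, for a different purpose, in [Naor et al. 2006]. Martingale identities for hulls of Poisson samples, related to (C.2) below, appear in [Baldin and Reiß 2016] and [Last and Molchanov 2022].

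## 7. CONCLUSIONS AND FUTURE WORK

Under random sampling, the cases that would have been new, had we not seen them, resemble the new cases still to come. The resemblance holds as judged by any finite or VC hypothesis set, for every monotone meaning of "new", and for every target. It can fail at particular moments, but the failures have a polylogarithmic total.

Some issues remain open.

1) Determine whether the second logarithm in theorem (2) is needed.

2) Characterize the notions of novelty that have no exceptional sample sizes.

3) Bound the total squared width of the intervals in theorem (5a).

4) Extend the results to active learning, where the examples are not exchangeable.

## APPENDIX A. Proof of theorem 2

In the random order model, Sauer's lemma says that $H$ produces at most $(n+1)^v$ loss patterns on the list. Apply theorem (1) to these patterns.

In the iid model we may assume $v\le n$, since $T_n\le n$. Put $\eta=\delta/(6n^2)$ and continue the iid sequence to a length $n'$. For each $m<n$, the cases $z_{m+1},\dots,z_{n'}$ are iid given $d_m$. Consider the set $U(d_m)$ and its intersections with the sets $\{\ell_h=1\}$. By the inequality of [Vapnik and Chervonenkis 1971], the probability that the frequency of one of these sets among those $k=n'-m$ cases differs from its probability by more than $\eta$ is at most
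$$8\big((k+1)^v+1\big)e^{-k\eta^2/32}.$$
We can make this at most $\delta/(3n)$ for all $m<n$, with $n'$ bounded by a fixed power of $2n/\delta$.

Given the multiset of all $n'$ cases, their order is uniformly random. Let $C'_m$ and $T'_{n'}$ be the quantities defined by the random order model for this list. The quantities $\nu_m$ and $s_m$ are the same in the two models.

With probability at least $1-\delta$, three things hold together:

- all the frequencies above are accurate to within $\eta$;
- $a_{m-1}\ge\delta/(3n)$ at every novel arrival with $m\le n$, by (3.1);
- $T'_{n'}=O(v\ln^2(2n/\delta))$, by the first paragraph with $\delta/3$ in place of $\delta$.

At each such arrival, $\|C_{m-1}-C'_{m-1}\|_\infty\le2\eta/a_{m-1}\le1/n$. Hence $T_n\le2T'_{n'}+2/n$. QED.

## APPENDIX B. Proofs of theorems 3 and 4

**Theorem 3.** Let $\pi$ be uniform on $\{1,\dots,v\}$, and let $H$ consist of all binary functions on that set. Let $y=1$ with probability $w_x$, where the $w_x$ are independent and uniform on $[0,1]$.

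After $m$ cases, draw $w'$ independently from the posterior. The error vectors of $w$ and $w'$ differ in supremum norm by $v^{-1}\sum_x|w_x-w'_x|$. The two have the same joint law with the estimate. So the estimator's expected error in supremum norm is at least half the expectation of this difference.

Suppose $x$ has been seen $j$ times, and put $\zeta=w_x-w'_x$. The expected posterior variance is $1/(6(j+2))$, so
$$E\zeta^2=\frac1{3(j+2)}.$$
For $j\ge1$, comparing both $w_x$ and $w'_x$ with the observed frequency gives $E\zeta^4\le3/j^2$. Thus $E\zeta^4\le27/(j+2)^2$ for all $j\ge0$. By Hölder's inequality,
$$E|\zeta|\ge\frac{(E\zeta^2)^{3/2}}{(E\zeta^4)^{1/2}}\ge\frac1{27\sqrt{j+2}}.$$

The mean of $j$ is $m/v$. Applying Jensen's inequality twice, the expected squared error after $m$ cases is at least $v/(54^2(m+2v))$. Sum over $m=0,\dots,n-1$, and fix a $w$ for which the expected total is at least its average. QED.

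**Theorem 4.** Let $\mathbb F$ be the field with 101 elements. An input is $x=(j,\xi^0,\xi^1)$, with $j\in\{0,1\}$ and $\xi^0,\xi^1\in\mathbb F^{m+1}$. It is novel if $\xi^j$ lies outside the span of the $\xi^j$-components of all the training inputs. The target is $y=j$, and $h$ is the constant 0.

Choose a bit $b$ and a linear hyperplane $\Lambda$ uniformly at random. Under $\pi$ the three components are independent, with $j$ a fair bit, $\xi^b$ uniform on $\Lambda$, and $\xi^{1-b}$ uniform on $\mathbb F^{m+1}$.

Let $A$ be the event that the $m$ sampled values of $\xi^0$ are linearly independent, and so are those of $\xi^1$. Its probability does not depend on $b$ or $\Lambda$, and is at least $1-2\sum_{i\ge1}101^{-i}=0.98$.

On $A$, every example is isolated. The sampled values of $\xi^b$ span $\Lambda$, so almost every novel input has $j=1-b$. Hence $a_m=50/101$ and $C_m(h)=1-b$.

Condition on $A$ and $b$, and average over $\Lambda$. By invariance under invertible linear maps, each of the two $m$-tuples of vectors is uniform among the linearly independent $m$-tuples. The two tuples are independent of each other and of the bits $j$. So given $A$, the sample is independent of $b$. Any estimate therefore misses $1-b$ by at least 1/2 with conditional probability at least 1/2. The unconditional probability of this together with $A$ is at least 0.49, and some choice of $b$ and $\Lambda$ attains it. QED.

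## APPENDIX C. Proof of theorem 5

Let $t$ map cases to $[0,1/2]$, and mark each example $z_i$ independently with probability $t(z_i)$. Let $\kappa_t(d)$ be the probability that $d$ has no detached set whose members are all marked. Put $\rho_t(d)=\int_{U(d)}t\,dP$.

**Lemma 3** Suppose a family of such functions $t$ has at most $M$ distinct restrictions to any $2m$ cases. Then for every notion of novelty,
$$E\,\sup_t\ \kappa_t(d_m)\,\big(1-\rho_t(d_m)\big)^{-m}\le2M .$$

Proof. Fix $t$, and mark an infinite iid sequence. By (2.1), a union of detached sets is detached. So among the first $j$ examples there is a largest marked detached set $W_j$, taken to be empty if there is none.

For $W\subseteq\{1,\dots,j\}$, I claim that $W_j=W$ exactly when

- the members of $W$ are marked and lie in $U(d_j-W)$, and
- $d_j-W$ has no marked detached set of its own.

Indeed, $W_j$ has the second property, since any such set could be added to it. Conversely, the first property gives $W\subseteq W_j$. If $W_j\setminus W$ were nonempty, it would be a marked detached set of $d_j-W$.

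Therefore, given the cases, the probability that $W_j=W$ is
$$p_t(j,W)=\kappa_t(d_j-W)\prod_{i\in W}t(z_i)\,\mathbf 1\{z_i\in U(d_j-W)\}. \tag{C.1}$$

Again by (2.1), $W_{j+1}\cap\{1,\dots,j\}$ is empty or detached in $d_j$, so it lies in $W_j$. Thus the sets $\Gamma_j=\{1,\dots,j\}\setminus W_j$ increase with $j$. It follows that at most one $j$ satisfies both $|\Gamma_j|=m$ and $j\in\Gamma_j$.

Consider the pairs $(j,W)$ with $m\le j\le2m$, $W\subseteq\{1,\dots,j-1\}$ and $|W|=j-m$. We have just shown that the sum of $p_t(j,W)$ over these pairs is at most 1. Each term depends on $t$ only through its values on the first $2m$ cases. So the sum of $\sup_tp_t(j,W)$ is at most $M$.

Now take expectations, and move the integral over the cases in $W$ inside the supremum. This gives
$$M\ge\sum_{k=0}^m\binom{m+k-1}k E\sup_t\kappa_t\rho_t^k\ \ge\ E\sup_t\ \kappa_t\sum_{k=0}^m\binom{m+k-1}k\rho_t^k,$$
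with $\kappa_t$ and $\rho_t$ evaluated at $d_m$. The last sum, multiplied by $(1-\rho_t)^m$, is the probability of at least $m$ successes in $2m$ trials with success probability $1-\rho_t\ge1/2$. That probability is at least 1/2. QED.

**The common step.** For each $\theta$, apply lemma (3) to the functions $t=\theta g$, where $g$ ranges over the $\ell_h$ and the $1-\ell_h$. Here $M=2\Pi$. Put $S=ma_m$. Write $C(g)$ and $s(g)$ for $C_m(h)$ and $s_m(h)$ when $g=\ell_h$, and for one minus these when $g=1-\ell_h$.

We have $(1-\rho)^{-m}\ge e^{m\rho}$ and $m\rho_{\theta g}=\theta S\,C(g)$. So, except with probability $4m\Pi e^{-L}$, for all $\theta$ and $g$,
$$\theta S\,C(g)\le-\ln\kappa_{\theta g}(d_m)+L .$$
Suppose this yields $S\,C(g)\le Ns(g)+B$ for all $g$. Then
$$N\big(C(g)-s(g)\big)\le B+(N-S)\,C(g).$$
Using both $\ell_h$ and $1-\ell_h$, we conclude that $N\varepsilon_m\le B+(N-S)^+$.

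**Part (a).** Let $A_i$ be the event that example $i$ is marked and is novel relative to the unmarked examples. By (2.1), if no $A_i$ occurs then there is no marked detached set. Also by (2.1), each $A_i$ is increasing in the set of marks and has probability at most $\theta g(z_i)u_i(\theta)$.

Decreasing events in independent variables are positively correlated [Harris 1960]. Hence
$$\kappa_{\theta g}\ge\prod_i\big(1-\theta g(z_i)u_i(\theta)\big).$$
Use $-\ln(1-y)\le y+y^2$ for $0\le y\le1/2$, and note that $u_i(\theta)=1$ for $i\in I_m$. Then
$$S\,C(g)\le(1+\theta)\sum_ig(z_i)u_i(\theta)+L/\theta\le Ns(g)+(1+\theta)N(\theta)-N+L/\theta .$$
This proves (a).

**Part (b).** Every detached set contains an island, and the islands are disjoint. So
$$\kappa_t(d)=\prod_{\text{islands }W}\Big(1-\prod_{i\in W}t(z_i)\Big).$$
The same bound on the logarithm lets us take
$$B=\theta N+2\sum_{j\ge2}K_j\theta^{j-1}+L/\theta .$$
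It remains to show that $N-S\le B$.

Let $t$ be a constant. Sum (C.1) over all $W$ and take expectations. For each $j\ge0$ this gives
$$1=\sum_{k=0}^j\binom jkE\big(\kappa_t(d_k)(ta_k)^{j-k}\big).$$
Multiply by $e^{-m}m^j/j!$ and sum over $j$:
$$1=\sum_{k\ge0}\frac{e^{-m}m^k}{k!}\,E\big(\kappa_t(d_k)\,e^{mta_k}\big). \tag{C.2}$$

Here $\kappa_t(d_k)=\prod_W(1-t^{|W|})$ is a polynomial in $t$, of modulus at most $2^k$ on the unit disc. The right side of (C.2) is therefore analytic in the open unit disc. Since (C.2) holds on $[0,1/2]$, it also holds at $t=-\theta$.

At $t=-\theta$ every term is positive, and the weight of the term $k=m$ is at least $1/(e\sqrt m)$. Therefore
$$E\big(\kappa_{-\theta}(d_m)\,e^{-\theta S}\big)\le e\sqrt m .$$
So, except with probability $e\,m^{3/2}e^{-L}$, for all $\theta$,
$$\theta S+L\ge\ln\kappa_{-\theta}(d_m)\ge(\theta-\theta^2)N-2\sum_{j\ge2}K_j\theta^j .$$
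This says that $N-S\le B$. The two exceptional probabilities sum to at most $(4+e)\,m^{3/2}\,\Pi\,e^{-L}\le\delta$. QED.
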